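# Limits of robust fitting in impulsive noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A hyperplane in $n$ dimensions can be fitted to noisy points by total least squares (TLS). The fit is asymptotically exact if the errors in the coordinates are independent and identically distributed with finite variance, even when they are impulsive. Outliers destroy this property. Robust criteria, such as the one used in the nonlinear neuron of Oja and Wang, have been proposed against both impulsive noise and outliers. We ask how well any method can handle the two together.

Let the noise law be unknown, and let the signal have at least unit variance in every direction of the hyperplane. Assume fixed, sufficiently large bounds on the moments of order $q>2$ of the noise, of the signal projections, and of products of distinct signal elements. With a fraction $\varepsilon$ of outliers, the smallest possible worst-case asymptotic error in the angle is shown to be

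$$\min\{\varepsilon n^{\alpha},\ \varepsilon^{1-2/q}\},\qquad \alpha=\min\Big\{\frac{2}{q+2},\ \frac1{q-1}\Big\},$$

up to factors growing more slowly than any power of $n/\varepsilon$. In Gaussian noise the error is $O(\varepsilon)$ in every dimension. The lower bound comes from an explicit example and holds at any fixed positive noise level.

# 1 Introduction

When all the coordinates of the observation points contain errors, a linear model is usually fitted by minimizing the squared orthogonal distances. The normal of this TLS hyperplane is the minor eigenvector of the data covariance matrix, and a linear anti-Hebbian neuron can learn it [14]. White noise only adds a multiple of the identity to the covariance matrix. Minor component analysis (MCA) therefore finds the true normal, whatever the shape of the noise density [5].

Oja and Wang [10] replaced the square by a more slowly increasing function, which leads to a neuron with a sigmoidal activation. They recommended it for impulsive noise and for data with outliers, proved a local stability theorem, and obtained good results in two- and three-dimensional simulations. One may ask how much more could be gained with another activation function, a larger network, or a different method altogether.

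Two kinds of answers are available. Robust orthogonal regression was studied by Brown [2], Zamar [16], and He and Liang [6], and its maximum bias was analyzed in [17]. The consistency theory in [6, 16] assumes spherically symmetric errors, which must be Gaussian if their coordinates are independent. For Gaussian data, Chen, Gao and Ren [3] showed that a fraction $\varepsilon$ of outliers need only move a well separated eigenvector by $O(\varepsilon)$, in any dimension. At the other extreme, bounded moments of order $q$ alone give the error $O(\varepsilon^{1-2/q})$ by a resilience argument [13].

Independent impulsive noise of unknown law lies between these cases. Impulses in individual coordinates are known to harm classical robust estimators in high dimensions [1, 9]. This does not settle what the best method can do, since a method may exploit the independence of the errors.

In this paper we determine the best accuracy, up to subpolynomial factors, under the moment conditions of Section 2. The sensitivity of every method to outliers grows as a power of the dimension, until the independence of the errors is of no more use. The formula for the power changes at the fourth moment.

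Section 2 defines the model and the error criterion. Section 3 gives the example, the lower bound, and the corresponding upper bound. Special cases, including the sigmoidal neuron, are treated in Section 4, and conclusions are drawn in Section 5. The longer proofs are in the Appendix.

# 2 The fitting model and the error criterion

An observation point in $\mathbb R^n$ has the form

$$\mathbf x=\mathbf s+\boldsymbol\nu,\qquad \mathbf w^T\mathbf s=0,\qquad \|\mathbf w\|=1, \tag{1}$$

where the signal $\mathbf s$ and the noise $\boldsymbol\nu$ are independent and have zero means. Fix $q>2$, $\sigma>0$, and numbers $K_1,K_2,\dots$, none depending on $n$. Let $\mathcal M$ be the class of models (1) satisfying the following conditions.

- **(C1)** For every unit vector $\mathbf v\perp\mathbf w$, $E\{(\mathbf v^T\mathbf s)^2\}\ge1$ and $E\{|\mathbf v^T\mathbf s|^q\}\le K_1$.
- **(C2)** For $l\ge2$ and distinct indices $j_1,\dots,j_l$, $E\{|s_{j_1}\cdots s_{j_l}|^q\}\le K_l$.
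- **(C3)** The elements $\nu_j$ are independent and identically distributed, with $E\{|\nu_j|^q\}\le\sigma^q$.

Condition (C1) makes the problem well conditioned. Condition (C2) limits how often large values occur in several signal elements at once. It holds, for instance, for Gaussian signals with bounded covariance.

With outliers, the distribution $P$ of $\mathbf x$ is replaced by $(1-\varepsilon)P+\varepsilon H$, where $H$ is arbitrary [8] and $0<\varepsilon\le1/2$. In the limit of many observations, a fitting method is a function $\hat{\mathbf w}$ of this distribution. The best attainable accuracy is

$$B(n,\varepsilon)=\inf_{\hat{\mathbf w}}\ \sup_{\mathcal M,\,H}\ \angle\big(\hat{\mathbf w}((1-\varepsilon)P+\varepsilon H),\ \mathbf w\big), \tag{2}$$

where angles are measured between lines.

We use a standard reduction to pairs of models [4, 7]. Let $\|\cdot\|$ also denote the total variation norm of a measure, and put $d(P_1,P_2)=\frac12\|P_1-P_2\|$.

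Suppose that two models have $d\le\varepsilon$ and that their normals form an angle $\theta$. The measure $(1-\varepsilon)\max(P_1,P_2)$ has mass at most one, so it can be completed to a contaminated version of both models. Hence $B\ge\theta/2$. In fact, at every sample size, any method errs by at least $\theta/2$ with probability at least $1/2$ under one of the two models.

Conversely, two models with a common contaminated version have $d\le2\varepsilon$. Choosing any model compatible with the observed distribution shows that $B$ is at most the supremum of the angles of pairs with $d\le2\varepsilon$.

# 3 Lower and upper bounds for robust MCA

## 3.1 Two models that look alike

In our example, half of the squared norm of the normal lies in one coordinate, and the rest is spread over the others. Noise impulses in the many coordinates contribute almost like Gaussian noise to the distance from the hyperplane. Impulses in the single coordinate are rare enough to pass for outliers. The signal contains a widely varying number of similar impulses, so counting them reveals little.

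Let $n=m+1\ge3$, with coordinate vectors $\mathbf e_0,\dots,\mathbf e_m$. Put

$$\mathbf d=\frac1{\sqrt m}\sum_{j=1}^m\mathbf e_j,\qquad \mathbf a=\frac{\mathbf d+\mathbf e_0}{\sqrt2},\qquad \mathbf u=\frac{\mathbf d-\mathbf e_0}{\sqrt2},\qquad \Pi=\mathbf I-\mathbf a\mathbf a^T-\mathbf u\mathbf u^T,$$

and

$$\Gamma_n=\min\{m^{2/(q+2)},\ (m/\ln m)^{1/(q-1)}\}. \tag{3}$$

The parameters are the impulse amplitude $M>0$, the variance $\rho$ of the impulsive noise, and the Gaussian noise level $\varsigma$. They satisfy

$$1\le M^2\le\Gamma_n,\qquad 0<\rho\le\tfrac12M^{2-q},\qquad 0<\varsigma\le1. \tag{4}$$

Define $\Lambda=m/(2M^2)$, $\lambda=\lceil mM^{-q}\rceil$, and $\tau=\rho(1-\rho)/2$.

For a pair of integers $N=(N_+,N_-)$, let $\mathbf z(N)$ be a sum of $\max(N_+,0)$ impulses $M\mathbf e_j$ and $\max(N_-,0)$ impulses $-M\mathbf e_j$. Their positions $j$ are independent and uniform on $\{1,\dots,m\}$. Put $Z(N)=(N_+-N_-)/(2\sqrt\Lambda)$.

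Take independent Poisson variables $U_\pm$ with mean $(1-\rho)\Lambda$ and $V_\pm$ with mean $\rho\Lambda$, and let $S=U+V$. Independently, let $W$ be uniform on the $\lambda$ consecutive integers starting at $\lceil\lambda-(1-\rho)\Lambda\rceil$. Adding $W$ to a pair means adding it to both members.

The elements $1,\dots,m$ of $\mathbf z(V)$ are independent. Each is $M$ times the difference of two independent Poisson variables with mean $\rho/(2M^2)$. Let $z_0$ be one more independent variable with this law. Finally, each occurrence of $\mathbf g(\mathbf C)$ denotes an independent zero-mean Gaussian vector with covariance $\mathbf C$.

*Model I* has impulsive noise:

$$\begin{aligned}\mathbf s&=\Pi\mathbf z(U+W)+Z(U)\mathbf u+\mathbf g\big((1+\tau)\Pi+\tau\mathbf u\mathbf u^T\big),\\ \boldsymbol\nu&=\mathbf z(V)+z_0\mathbf e_0+\mathbf g(\varsigma^2\mathbf I).\end{aligned} \tag{5}$$

*Model G* has Gaussian noise:

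$$\begin{aligned}\mathbf s&=\Pi\mathbf z(S+W)+Z(S)(\mathbf u+\rho\mathbf a)+\mathbf g(\Pi),\\ \boldsymbol\nu&=\mathbf g\big((\varsigma^2+\tau)\mathbf I\big).\end{aligned} \tag{6}$$

Their normals are $\mathbf a$ and $\mathbf b=(\mathbf a-\rho\mathbf u)/\sqrt{1+\rho^2}$. The angle between them is $\arctan\rho$.

*Lemma 1.* Assume (4). After multiplication by 2, both models satisfy (C1) and (C2) with constants $K_l^*$ depending only on $q$ and $l$. They satisfy (C3) with $\sigma=C_q[\varsigma+(\rho M^{q-2})^{1/q}]$.

*Lemma 2.* Assume (4). The distributions of $\mathbf x$ in the two models satisfy $d(P_I,P_G)\le C_\varsigma\,\rho/M^2$, where $C_\varsigma$ depends only on $\varsigma$.

These lemmas are proved in sections A1 and A2.

## 3.2 The lower bound

*Theorem 1.* Let $q>2$, $\sigma>0$, and $K_l\ge K_l^*$ for all $l$. There is a constant $c=c(q,\sigma)>0$ such that, for all $n\ge3$ and $0<\varepsilon\le1/2$,

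$$B(n,\varepsilon)\ge c\,\min\{\varepsilon\Gamma_n,\ \varepsilon^{1-2/q}\}. \tag{7}$$

*Proof.* Fix $\varsigma\le1$ with $C_q\varsigma\le\sigma/2$, and take

$$M^2=\min\{\Gamma_n,\varepsilon^{-2/q}\},\qquad \rho=c_1\varepsilon M^2 .$$

Then $\rho M^{q-2}\le c_1$. If $c_1=c_1(q,\sigma)$ is small enough, (4) holds, both scaled models belong to $\mathcal M$ by Lemma 1, and $d(P_I,P_G)\le\varepsilon$ by Lemma 2. Thus $B\ge\frac12\arctan\rho$. ∎

For $q<4$, $\Gamma_n$ has the order $n^{2/(q+2)}$. For $q\ge4$, it has the order $(n/\ln n)^{1/(q-1)}$.

## 3.3 Sharpness of the bound

The two limits in (3) have different origins. The first ensures that the signal contains enough impulses to hide one more. The second leaves room for the imbalance between positive and negative impulses that the construction needs. Neither exponent can be improved by another example in $\mathcal M$.

*Theorem 2.* Let $q>2$, let $\sigma,K_1,K_2,\dots$ be arbitrary, and put $\alpha=\min\{2/(q+2),1/(q-1)\}$. For every $\eta>0$ there is a constant $C$, independent of $n$ and $\varepsilon$, such that under (C1)–(C3)

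$$B(n,\varepsilon)\le C\min\{(n/\varepsilon)^{\eta}\,\varepsilon n^{\alpha},\ \varepsilon^{1-2/q}\}. \tag{8}$$

The second term is the standard moment bound and does not need (C2). The first term is proved in sections A3–A5. The proof starts from the additivity of logarithmic characteristic functions, a classical tool in line fitting [11] and source separation [15].

# 4 Special cases

## 4.1 Dependence on the moments and the dimension

Assume the conditions of Theorem 1, and let $\varepsilon=n^{-\kappa}$ with fixed $\kappa>0$. The two theorems give the exact exponent:

$$B(n,n^{-\kappa})=n^{-\max\{\kappa-\alpha,\ \kappa(1-2/q)\}+o(1)}. \tag{9}$$

Some values are shown in Table 1. If the noise is known to be Gaussian, with unknown variance, the error is only $O(\varepsilon)$ for the same signals; see the end of A4.

Table 1: *The best attainable error, omitting subpolynomial factors.*

| $q$ | Lower dimensions | Higher dimensions | Transition |
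|---|---|---|---|
| 3 | $\varepsilon n^{2/5}$ | $\varepsilon^{1/3}$ | $n=\varepsilon^{-5/3}$ |
| 4 | $\varepsilon n^{1/3}$ | $\varepsilon^{1/2}$ | $n=\varepsilon^{-3/2}$ |
| 6 | $\varepsilon n^{1/5}$ | $\varepsilon^{2/3}$ | $n=\varepsilon^{-5/3}$ |
| 10 | $\varepsilon n^{1/9}$ | $\varepsilon^{4/5}$ | $n=\varepsilon^{-9/5}$ |

When $\Gamma_n\ge\varepsilon^{-2/q}$, the two bounds agree up to constants. The upper bound in this range uses only that the noise is white and that its projections have bounded $q$-th moments. Knowing that the errors are independent then does not improve the order of the error.

## 4.2 The sigmoidal neuron

Model I can be obtained from Model G by replacing each point with probability at most $\varepsilon$. A method that tolerates such replacements in Gaussian noise, with an error below $\frac12\arctan\rho$, must therefore err by more than this on Model I. Yet Model I contains no outliers, and ordinary TLS solves it exactly. The criteria of [10] show this effect.

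*Corollary 1.* Take the models in the proof of Theorem 1, with $\Gamma_n\ge\varepsilon^{-2/q}$ and $\varepsilon$ sufficiently small. Let $f(y)=\ln\cosh y$ or $f(y)=|y|$. Under Model I, every global minimizer of $E\{f(\mathbf w^T\mathbf x)\}$ on the unit sphere forms an angle of at least $c\,\varepsilon^{1-2/q}$ with the true normal.

*Proof.* Let $J_I$ and $J_G$ be the criterion under the two models, and choose the sign of the unit vector $\mathbf w$ so that $\mathbf w^T\mathbf b\ge0$. Under Model G, the function $\bar f(y)=E\{f(y+\nu_1)\}$ is even and convex, with $\bar f''\ge c$ on $[-1,1]$. By (C1) and Hölder's inequality, $E|\mathbf w^T\mathbf s|\ge c\|\mathbf w-\mathbf b\|$. Jensen's inequality gives

$$J_G(\mathbf w)-J_G(\mathbf b)=E\bar f(\mathbf w^T\mathbf s)-\bar f(0)\ge c\|\mathbf w-\mathbf b\|^2 .$$

Since $f$ has Lipschitz constant 1, Hölder's inequality shows that $J_I-J_G$ has Lipschitz constant at most $C\varepsilon^{1-1/q}$. A minimizer of $J_I$ is therefore within $C\varepsilon^{1-1/q}$ of $\mathbf b$. The angle between $\mathbf b$ and $\mathbf a$ has the larger order $\varepsilon^{1-2/q}$. ∎

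# 5 Conclusions

No activation function, and no other fitting method, can be as resistant to outliers in unknown impulsive noise as is possible in Gaussian noise. Under (C1)–(C3) with sufficiently large moment bounds, the loss is the factor $\min\{n^\alpha,\varepsilon^{-2/q}\}$, up to subpolynomial terms. It occurs for well conditioned signals and at any fixed positive noise level.

The upper bound concerns asymptotic accuracy only, and we have not given an efficient learning rule that attains it. We also leave open whether (C2) can be removed from Theorem 2. Removing it enlarges the class, so Theorem 1 remains valid.

# References

[1] F. Alqallaf, S. Van Aelst, V. Yohai, and R. Zamar. "Propagation of outliers in multivariate data". *Ann. Statist.*, 37: 311–331, 2009.

[2] M. Brown. "Robust line estimation with errors in both variables". *J. Amer. Statist. Assoc.*, 77: 71–79, 1982.

[3] M. Chen, C. Gao, and Z. Ren. "Robust covariance and scatter matrix estimation under Huber's contamination model". *Ann. Statist.*, 46: 1932–1960, 2018.

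[4] D. Donoho and R. Liu. "The 'automatic' robustness of minimum distance functionals". *Ann. Statist.*, 16: 552–586, 1988.

[5] L. Gleser. "Estimation in a multivariate 'errors in variables' regression model: large sample results". *Ann. Statist.*, 9: 24–44, 1981.

[6] X. He and H. Liang. "Quantile regression estimates for a class of linear and partially linear errors-in-variables models". *Statistica Sinica*, 10: 129–140, 2000.

[7] X. He and D. Simpson. "Lower bounds for contamination bias: globally minimax versus locally linear estimation". *Ann. Statist.*, 21: 314–337, 1993.

[8] P. Huber. "Robust estimation of a location parameter". *Ann. Math. Statist.*, 35: 73–101, 1964.

[9] M. Hubert, J. Raymaekers, and P. Rousseeuw. "Cellwise outliers". arXiv:2604.14182, 2026.

[10] E. Oja and L. Wang. "Robust fitting by nonlinear neural units". *Neural Networks*, 9: 435–444, 1996.

[11] O. Reiersøl. "Identifiability of a linear relation between variables which are subject to error". *Econometrica*, 18: 375–389, 1950.

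[12] H. Rosenthal. "On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables". *Israel J. Math.*, 8: 273–303, 1970.

[13] J. Steinhardt, M. Charikar, and G. Valiant. "Resilience: a criterion for learning in the presence of arbitrary outliers". *Proc. ITCS*, 2018.

[14] L. Xu, E. Oja, and C. Suen. "Modified Hebbian learning for curve and surface fitting". *Neural Networks*, 5: 441–457, 1992.

[15] A. Yeredor. "Blind source separation via the second characteristic function". *Signal Processing*, 80: 897–902, 2000.

[16] R. Zamar. "Robust estimation in the errors-in-variables model". *Biometrika*, 76: 149–160, 1989.

[17] R. Zamar. "Bias robust estimation in orthogonal regression". *Ann. Statist.*, 20: 1875–1888, 1992.

## Appendix

We first verify the example and then prove Theorem 2. Both parts use Rosenthal's inequality [12]: for independent zero-mean variables $X_i$,

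$$E\Big|\sum X_i\Big|^q\le C_q\Big[\Big(\sum EX_i^2\Big)^{q/2}+\sum E|X_i|^q\Big].$$

**A1. The moments of the example.** We prove Lemma 1. Equations (3) and (4) imply

$$M^2\le\lambda\le2mM^{-q},\qquad 2\Lambda\ge M^2,\qquad \lambda^2\ge2\Lambda\ln m,\qquad \rho\Lambda\le\lambda. \tag{10}$$

Given all the counts, $\Pi\mathbf z$ has mean zero. The signal therefore has mean zero, and its component in the range of $\Pi$ is uncorrelated with its component in the plane of $\mathbf a$ and $\mathbf u$. The former has covariance at least $\Pi$. The latter lies on a line and has variance at least $(1-\rho)/2\ge1/4$. Multiplication by 2 gives the variance bound in (C1).

Let $L$ be the number of impulses in the signal. In both models,

$$L\le4\lambda+V_++V_-+\sum_\pm|U_\pm-(1-\rho)\Lambda| .$$

By (10), every moment of $L/\lambda$, and hence of $M^qL/m$, is bounded by a constant depending only on its order. The same holds for $Z(U)$ and $Z(S)$, because $\Lambda\ge1/2$.

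For a unit vector $\mathbf v$, given the counts, $\mathbf v^T\Pi\mathbf z$ is a sum of $L$ independent zero-mean terms. Their second moments are at most $M^2/m$, and their $q$-th absolute moments are at most $M^q/m$. Rosenthal's inequality now completes (C1).

For (C2), let $L_j$ be the number of signal impulses at position $j$, with $L_0=0$. Then $|s_j|\le ML_j+X_j$, where $X_j$ is the sum of $ML/m$, $2|Z|$, and the modulus of the Gaussian term. The $X_j$ have bounded moments of all orders and do not depend on the positions.

The power $L_j^q$ is bounded by a constant times the sum of the falling factorials $(L_j)_i$, $1\le i\le\lceil q\rceil$. For distinct positions, $E\{\prod_j(L_j)_{i_j}\mid L\}\le(L/m)^{\sum i_j}$. Averaging over the positions thus gives, for any index set $\mathcal J$,

$$E\prod_{j\in\mathcal J}|s_j|^q\le E\prod_{j\in\mathcal J}C_q\Big[X_j^q+\frac{M^qL}{m}\Big(1+\frac Lm\Big)^q\Big].$$

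By Hölder's inequality, this is bounded in terms of $q$ and $|\mathcal J|$.

Finally, $|z_0|/M$ is at most a Poisson variable with mean $\rho/M^2\le1$, so $E|z_0|^q\le C_q\rho M^{q-2}$. Also $\sqrt\tau\le(\rho M^{q-2})^{1/q}$. This gives (C3). ∎

**A2. The distance between the two models.** We prove Lemma 2. Model G can be written as

$$\mathbf x=\Pi\mathbf z(S+W)+Z(S)(\mathbf u+\rho\mathbf a)+Y\mathbf a+\mathbf g\big(\Pi+(\varsigma^2+\tau)(\mathbf I-\mathbf a\mathbf a^T)\big), \tag{11}$$

where $Y$ is an independent $N(0,\varsigma^2+\tau)$ variable.

In Model I we have $\mathbf z(V)=\Pi\mathbf z(V)+Z(V)(\mathbf a+\mathbf u)$. If $V=0$ or both $U_\pm+W\ge0$, the signal and noise impulses together form $\mathbf z(S+W)$. If also $z_0=0$, we again obtain (11), now with

$$Y=Z(V)-\rho Z(S)+N(0,\varsigma^2).$$

The Poisson lower tail bound and (10) give $\Pr(U_\pm+W<0)\le e^{-\lambda^2/2\Lambda}\le1/m$. Since $V$ is independent of $U$ and $W$, Model I can be coupled to (11) outside an event of probability at most

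$$2\rho\Lambda\cdot2/m+\rho/M^2=3\rho/M^2 .$$

As $Z(S)=Z(S+W)$, eq. (11) applies the same random mapping to $(S+W,Y)$ in both models. It remains to compare the two laws of this variable on $\mathbb Z^2\times\mathbb R$.

Write convolution on this group as multiplication. Let $T_\pm$ be the unit shifts of the two counts, and let $Q$ be the law of $(W,W,0)$. Let $R_\pm$ be the law of $\pm(\chi-\rho)/(2\sqrt\Lambda)$ in the last coordinate, where $\chi$ is Bernoulli with mean $\rho$. For $0\le\vartheta\le1$ put

$$J_\pm=T_\pm\big(1+\vartheta(R_\pm-1)\big),\qquad E_\pm=e^{\Lambda(J_\pm-1)},\qquad p_\vartheta=QE_+E_-\gamma,$$

where $\gamma$ is the Gaussian law with variance $\varsigma^2+(1-\vartheta)\tau$ in the last coordinate. Then $p_0$ is the law in Model G. Given $S$, the counts $V_\pm$ are independent binomials with success probability $\rho$, so $p_1$ is the law in Model I. Differentiation gives

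$$\frac{dp_\vartheta}{d\vartheta}=QE_+E_-\Big[\Lambda\sum_\pm T_\pm(R_\pm-1)\gamma-\frac\tau2\gamma''\Big].$$

The law $R_\pm$ has mean zero and variance $\tau/(2\Lambda)$. Its third moment is $\pm m_3$ with $|m_3|\le\rho\Lambda^{-3/2}$, and its fourth moment is at most $\rho\Lambda^{-2}$. Taylor's formula in the total variation norm yields

$$\frac{dp_\vartheta}{d\vartheta}=QE_+E_-\Big[\frac\tau4(T_++T_--2)\gamma''-\frac{\Lambda m_3}6(T_+-T_-)\gamma'''\Big]+O(\rho/\Lambda). \tag{12}$$

The constants in this section may depend on $\varsigma$.

The Poisson probabilities $\pi_i$ with mean $\Lambda$ satisfy $\pi_{i-1}-\pi_i=\pi_i(i-\Lambda)/\Lambda$. Hence $\|(J_\pm-1)E_\pm\|\le\Lambda^{-1/2}$. Factor $\gamma=\gamma_0\gamma_0\gamma_1$, where $\gamma_0$ has variance $\varsigma^2/3$, and let the derivatives in (12) act on $\gamma_1$. Since $\|(R_\pm-1)\gamma_0\|\le C\Lambda^{-1/2}$, we get

$$\|(T_\pm-1)E_\pm\gamma_0\|\le C\Lambda^{-1/2}.$$

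The term with $\gamma'''$ in (12) is therefore $O(\rho/\Lambda)$. For the term with $\gamma''$, use

$$T_++T_--2=(T_+T_--1)-(T_+-1)(T_--1),\qquad \|(T_+T_--1)Q\|=2/\lambda .$$

This term is $O(\rho/\lambda+\rho/\Lambda)$. Integrating over $\vartheta$ and using (10) gives $\|p_1-p_0\|\le C\rho/M^2$. ∎

**A3. Characteristic functions of two nearby models.** We turn to Theorem 2. From now on the coordinates are numbered $1,\dots,n$, and constants may depend on $q,\sigma,\eta$ and the $K_l$.

Take any two models in $\mathcal M$ with $d(P_1,P_2)\le2\varepsilon$. Write their normals as $\mathbf a$ and $\mathbf b=\mathbf a\cos\theta+\mathbf u\sin\theta$, where $\mathbf u\perp\mathbf a$ is a unit vector and $0<\theta\le\pi/2$. We must bound $\theta$.

By Rosenthal's inequality, all unit projections of $\mathbf x$ have bounded $q$-th moments. By Hölder's inequality, the two covariance matrices differ by at most $C\varepsilon^{1-2/q}$ in operator norm. The same then holds for their smallest eigenvalues, which are the noise variances, and hence for the signal covariances $\Sigma_1,\Sigma_2$. Since $\Sigma_1\mathbf a=0$, (C1) gives

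$$\sin\theta\le\|\Sigma_2\mathbf a\|\le C\varepsilon^{1-2/q}. \tag{13}$$

Fix an integer $p\ge\max\{q,6/\eta\}$ and put $t=(\varepsilon/n)^{1/p}$. It remains to show that

$$\theta\le Ct^{-6}\varepsilon n^\alpha. \tag{14}$$

We may assume that $\varepsilon$ is below any given constant, since otherwise (14) is trivial. Then $t$ and $\theta$ are small. We write $o(1)$ for quantities that tend to zero with $\varepsilon$, uniformly in $n$ and in the models.

Choose a small constant $R>0$ such that the characteristic functions of the observations, signals and noises are within $1/2$ of 1 for $\|\boldsymbol\xi\|\le2R$. Let $\phi_1,\phi_2$ be those of the observations. On this ball,

$$F=\ln\phi_1-\ln\phi_2=A_1-A_2+D,\qquad D(\boldsymbol\xi)=\sum_j\delta(\xi_j),\qquad |F|\le C\varepsilon .$$

Here $A_1,A_2$ are the logarithmic characteristic functions of the signals, and $\delta$ is the difference of those of the two noise laws. The hyperplane constraints say that $\partial_{\mathbf a}A_1=\partial_{\mathbf b}A_2=0$. Consequently

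$$\partial_{\mathbf a}F=\tan\theta\ \partial_{\mathbf u}A_2+\partial_{\mathbf a}D, \tag{15}$$

$$\partial_{\mathbf a}\partial_{\mathbf b}F=\sum_ja_jb_j\delta''(\xi_j). \tag{16}$$

The functions $\delta''$ and $\partial_{\mathbf u}^2A_2$ are bounded, and they are uniformly Hölder continuous with exponent $\min\{1,q-2\}$. Also $\partial_{\mathbf u}^2A_2(0)\le-\cos^2\theta$ by (C1).

Write $\langle y\rangle=1+|y|$ and $\hat\mu(y)=\int e^{i\omega y}\mu(\omega)\,d\omega$. We need a uniform version of Wiener's local inversion lemma, with its usual proof.

*Lemma 3.* Let $\phi$ be the characteristic function of either signal, or of a mixture of $P_1$ and $P_2$. If the constant $R$ is small enough, then for each $j$ and each $\|\boldsymbol\zeta\|\le R$ there is a complex measure $g$ such that

$$\frac1{\phi(\boldsymbol\zeta+\omega\mathbf e_j)}=\int e^{i\omega y}g(dy)\quad(|\omega|\le R),\qquad \int\langle y\rangle^q|g|(dy)\le C.$$

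*Proof.* Let $\mathbf X$ have characteristic function $\phi$. Take a Schwartz function $f$ with $\hat f=1$ on $[-1,1]$, and put $f_R(y)=Rf(Ry)$. For $|\omega|\le R$, the function $1-\phi(\boldsymbol\zeta+\omega\mathbf e_j)$ is the transform of

$$E\{f_R(y)-e^{i\boldsymbol\zeta^T\mathbf X}f_R(y-X_j)\}.$$

The $L^1$ norm of this function with weight $(1+R|y|)^q$ is at most

$$CE\{|\boldsymbol\zeta^T\mathbf X|+R|X_j|+R^q|X_j|^q\}\le CR\le1/2 .$$

This norm is submultiplicative under convolution, so the geometric series gives $g$. ∎

The next lemma controls all the coordinate directions together. It is the only place where (C2) is used.

*Lemma 4.* Let $\|\boldsymbol\zeta\|\le R$. Let $\mu_j$ be integrable functions supported in $[-R,R]$, with $|\hat\mu_j(y)|\le\min\{c_0,c_j|y|^q\}$. Then

$$\sum_{j}\Big|\int F(\boldsymbol\zeta+\omega\mathbf e_j)\mu_j(\omega)\,d\omega\Big|\le\frac{C\varepsilon}t\Big(c_0+\sum_{j\ge1}c_j\Big). \tag{17}$$

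If also $|\hat\mu_j(y)|\le d_j|y|^{q/2}$, then

$$\sum_j\Big|\int\partial_{\mathbf u}A_2(\boldsymbol\zeta+\omega\mathbf e_j)\mu_j(\omega)\,d\omega\Big|\le C\sum_{j\ge1}c_j+C\Big(\sum_jd_j^2\Big)^{1/2}. \tag{18}$$

*Proof.* The function $F$ is the average over $0\le\vartheta\le1$ of

$$\frac{\phi_1-\phi_2}{\vartheta\phi_1+(1-\vartheta)\phi_2}.$$

For fixed $\vartheta$, Lemma 3 turns the $j$-th integral in (17) into

$$\int e^{i\boldsymbol\zeta^T\mathbf x}f_j(x_j)\,(P_1-P_2)(d\mathbf x),\qquad f_j(x)=\int\hat\mu_j(x+y)g_j(dy).$$

Here $|f_j(x_j)|\le CY_j$, where $Y_j=\min\{c_0,c_j\langle x_j\rangle^q\}$.

By (C1)–(C3), a product of at most $p$ factors $\langle x_j\rangle^q$ with distinct indices has bounded mean. Expand $(\sum Y_j)^p$ and bound the repeated factors by $c_0$. This gives $E(\sum Y_j)^p\le C(c_0+\sum_{j\ge1} c_j)^p$ in both models. Hölder's inequality for the measure $|P_1-P_2|$ proves (17), because $\varepsilon^{1-1/p}\le\varepsilon/t$.

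For (18), apply Lemma 3 to the second signal. The $j$-th integral becomes $E\{i\,\mathbf u^T\mathbf s\ e^{i\boldsymbol\zeta^T\mathbf s}\tilde f_j(s_j)\}$, where

$$|\tilde f_j(x)|\le C\min\{c_j\langle x\rangle^q,\ d_j\langle x\rangle^{q/2}\}.$$

In $E(\sum|\tilde f_j(s_j)|)^2$, use the first bound and (C2) for the off-diagonal terms, and the second bound for the diagonal terms. The Cauchy–Schwarz inequality then gives (18). ∎

**A4. The exponent $1/(q-1)$.** Fix a smooth even function $k$ supported in $[-1,1]$, with integral 1 and vanishing moments of orders $1,\dots,p-1$. Put $k_h(\omega)=k(\omega/h)/|h|$, and let $k_0$ be the unit mass at zero. Then $|y\hat k(y)|\le C$, and Taylor's formula gives

$$|\hat k(y)-1|\le C\min\{1,|y|^p\},\qquad \|\psi*k_h-\psi\|_1\le C|h|^p\|\psi^{(p)}\|_1 . \tag{19}$$

Let

$$0<h\le t,\qquad 0<r\le t\,n^{-1/(2q-2)}. \tag{20}$$

Define $\mu_j=-u_j(k_{ru_j}-k_r)'$, with $\mu_j=0$ if $u_j=0$. Its transform is $iu_jy[\hat k(ru_jy)-\hat k(ry)]$. Thus Lemma 4 applies with

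$$c_0=C/r,\qquad c_j=C|u_j|r^{q-1},\qquad d_j=C|u_j|r^{q/2-1}.$$

By (20), $\sum_{j\ge1}c_j\le C\sqrt n\,r^{q-1}=o(1)$ and $\sum d_j^2=o(1)$.

Apply to (15) the linear functional

$$\mathcal L(\Psi)=-\iint k_h(\omega_1)\Big[\Psi(\omega_1\mathbf a+\omega\mathbf u)k_r'(\omega)+\sum_j\Psi(\omega_1\mathbf a+\omega\mathbf e_j)\mu_j(\omega)\Big]d\omega\,d\omega_1 .$$

We evaluate its three terms.

1. Integration by parts in $\omega_1$, the bound $|F|\le C\varepsilon$, and (17) give $|\mathcal L(\partial_{\mathbf a}F)|\le C\varepsilon/(thr)$.

2. For $\Psi=\partial_{\mathbf u}A_2$, integration by parts in $\omega$ shows that the first part of $\mathcal L$ is $\partial_{\mathbf u}^2A_2(0)+o(1)$. The sum over $j$ is $o(1)$ by (18). Hence $|\mathcal L(\partial_{\mathbf u}A_2)|\ge1/2$.

3. For $\Psi=\partial_{\mathbf a}D$, the first part is $\sum_ja_ju_j\int\delta''\cdot(k_{ha_j}*k_{ru_j})$. Since $\int\mu_j=0$, only the $j$-th coordinate contributes to the $j$-th term of the second part. That term is $-a_ju_j\int\delta''\cdot(k_{ha_j}*(k_{ru_j}-k_r))$.

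The kernels $k_{ru_j}$ cancel, and we obtain

$$\theta\le\frac{C\varepsilon}{thr}+C\Big|\sum_ja_ju_j\,v(h|a_j|)\Big|,\qquad v(z)=\int\delta''(\omega)(k_r*k_z)(\omega)\,d\omega. \tag{21}$$

Because $\sum a_ju_j=0$, any constant may be subtracted from $v$ in this sum.

Now choose $r=tn^{-1/(2q-2)}$ and $h=tr$. By (19), $|v(h|a_j|)-v(0)|\le Ct^p\le C\varepsilon$. Therefore

$$\theta\le Ct^{-4}\varepsilon\,n^{1/(q-1)}. \tag{22}$$

If both noise laws are Gaussian, $\delta''$ is constant. We may then omit the sum over $j$ from $\mathcal L$ and take $h=r$ to be a small constant. The noise term vanishes, and $\theta\le C\varepsilon$, as stated in Section 4.1.

**A5. The exponent $2/(q+2)$.** Put $\Gamma=n^{2/(q+2)}$ and use (21) with $h=t$ and $r=t/\Gamma$. These values satisfy (20) because $q>2$. The first term of (21) is then $Ct^{-3}\varepsilon\Gamma$.

Call an index $j$ *regular* if $|a_j|>4\theta|u_j|$. For such an index, $|a_j|/2\le|b_j|\le2|a_j|$. Over the other indices, $\sum|a_ju_j|\le4\theta$ and $\sum a_j^2\le16\theta^2$.

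Let $a_*$ be the largest $|a_j|$ with $j$ regular, and subtract $v(ta_*)$ in (21). Since $v(z)=\delta''(0)+o(1)$ for $0\le z\le t$, the irregular indices contribute $o(1)\theta$. This can be moved to the left hand side.

For $0<z<a_*$ define

$$\bar z=\max\{z,1/\Gamma\},\qquad \beta(z)^2=\sum_{j\text{ regular},\ |a_j|\le\bar z}a_j^2,\qquad I(z)=z\frac d{dz}v(tz).$$

Write $v(t|a_j|)-v(ta_*)$ as an integral and apply the Cauchy–Schwarz inequality to the sum over $j$. This gives

$$\theta\le Ct^{-3}\varepsilon\Gamma+C\int_0^{a_*}\beta(z)|I(z)|\,\frac{dz}z. \tag{23}$$

We have $I(z)=\int\delta''\psi$, where $\psi=k_r*\ell_{tz}$, and $\ell(\omega)=-(\omega k(\omega))'$ is rescaled in the same way as $k$. The moments of $\ell$ of orders $0,\dots,p-1$ vanish. Hence $\psi$ has integral zero, is supported in $[-2t\bar z,2t\bar z]$, and satisfies

$$|\hat\psi(y)|\le C\min\{1,|\bar zy|^q\},\qquad \|\psi^{(p)}\|_1\le C(t\bar z)^{-p},\qquad \|\psi\|_1\le C(z\Gamma)^p. \tag{24}$$

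For the middle bound, the derivatives are placed on the wider factor.

Let $0<h_1\le t$, and let $\mathcal J$ be a set of regular indices with $h_1|a_j|\le t^2\bar z$. Evaluate (16) at $\omega_1\mathbf a+\omega_2\mathbf b+\omega\mathbf e_j$ and integrate against $k_{h_1}(\omega_1)k_{h_1}(\omega_2)\psi(\omega)$. By (19) and (24), for $j\in\mathcal J$ the right hand side becomes

$$a_jb_j\int\delta''\cdot(\psi*k_{h_1a_j}*k_{h_1b_j})=a_jb_j\,[I(z)+O(t^p)].$$

On the left, integrate by parts in $\omega_1$ and $\omega_2$. Summing the absolute values and using (17) gives

$$|I(z)|\sum_{j\in\mathcal J}a_j^2\le\frac{C\varepsilon}{th_1^2}\big(1+|\mathcal J|\bar z^q\big).$$

First take $h_1=t^2$ and all regular indices with $|a_j|\le\bar z$. Then

$$\beta(z)^2|I(z)|\le Ct^{-5}\varepsilon(1+n\bar z^q). \tag{25}$$

If $\bar z<a_*$, we may also take $h_1=t^2\bar z/a_*$ and a single regular index with $|a_j|=a_*$. Then

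$$|I(z)|\le Ct^{-5}\varepsilon\,\bar z^{-2}. \tag{26}$$

These two estimates imply $\beta(z)|I(z)|\le Ct^{-5}\varepsilon\Gamma$, as the following cases show.

- If $\Gamma^{-1/2}\le\bar z<a_*$, use (26) and $\beta\le1$.
- If $\bar z<\min\{a_*,\Gamma^{-1/2}\}$, take the geometric mean of (25) and (26). Here $\bar z^{-2}\le\Gamma^2$ and $n\bar z^{q-2}\le n\Gamma^{1-q/2}=\Gamma^2$.
- If $\bar z\ge a_*$, then $\bar z=1/\Gamma$ and $\beta^2\ge1-16\theta^2\ge1/2$. Use (25) and $n\Gamma^{-q}\le1$.

By the last bound in (24), the range $z\le t/\Gamma$ contributes at most $Ct^p\le C\varepsilon$ to (23). Over the remaining range, $\int dz/z\le\ln(\Gamma/t)\le C/t$. Therefore

$$\theta\le Ct^{-6}\varepsilon\,n^{2/(q+2)}.$$

Together with (22), this proves (14). Since $t^{-6}\le(n/\varepsilon)^\eta$, Theorem 2 follows from (13), (14), and the reduction in Section 2. ∎
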